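# The Limits of Grouping for the One-Dimensional Bin-Packing Problem

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

Grouping replaces a bin-packing instance $I$ by an instance $J$ with few distinct sizes. The geometric grouping of Karmarkar and Karp does this so that $J$ can stand in for $I$ whatever further pieces $K$ are added. We determine, up to a constant factor, how accurate such a replacement can be.

Let $I$ have total size $S$, let $J$ have $m$ distinct sizes, and let $I\cup K$ have total size at most $RS$. For $m$ and $R$ above absolute constants, the least possible worst-case error in the fractional optimum is

$$\Theta\Big(\frac Sm\log\min(m,R)\Big).$$

The lower bound also holds for the integer optimum, and for arbitrary deterministic summaries of comparable bit length. Thus the logarithmic loss in geometric grouping is unavoidable when $K$ is unrestricted.

For relative error the logarithm can be removed. A new grouping with $O(1/\varepsilon)$ sizes preserves the fractional optimum of $I\cup K$ within a factor $1\pm\varepsilon$ for every $K$. This is optimal, and every method that only rounds sizes up needs $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ sizes.

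## 2. Introduction

An instance $I$ is a finite multiset of pieces with sizes in $(0,1]$. We write $n(I)$ for the number of pieces, $m(I)$ for the number of distinct sizes and $SIZE(I)$ for the total size. $OPT(I)$ is the least number of unit bins that hold $I$, and $LIN(I)$ is the value of the linear programming relaxation of Gilmore and Gomory [5]. Unions add multiplicities, and $\log$ is to base 2.

Fernandez de la Vega and Lueker [4] showed that, once small pieces are put aside, $O(\varepsilon^{-2})$ sizes suffice for relative error $\varepsilon$. Karmarkar and Karp [7] reduced this to $O(\varepsilon^{-1}\log\varepsilon^{-1})$ by geometric grouping. For an instance of total size $S\ge m$ with smallest piece $a\le\frac12$, their method leaves $O(m+\log\frac1a)$ sizes and loses $O(\frac Sm\log\frac1a)$ bins. This loss supplies one of the two logarithms in their bound $OPT+O(\log^2 OPT)$.

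Since their argument only substitutes smaller pieces for larger ones, it remains valid when any instance $K$ is added to both $I$ and $J$. We call $K$ a *context*. Validity in context is what makes the question of the best grouping meaningful. Without it, $J$ could simply consist of $OPT(I)$ pieces of size 1.

Several later papers bear on the logarithmic loss. Eisenbrand, Pálvölgyi and Rothvoß [2] proved that $\Omega(\log^2 n)$ bins can be lost by algorithms that round up and use only the configurations of a given fractional solution. Rothvoss [10] and Hoberg and Rothvoss [6] escaped this bound by gluing small pieces together, and reached $OPT+O(\log OPT)$. Their gluing depends on a fractional solution of the whole instance, so it cannot be performed before $K$ is known. The additive integrality gap is now known to be unbounded [8], indeed $\Omega(\sqrt{\log n/\log\log n})$ [9].

The closest work is that of Cormode and Veselý [1]. They used geometric grouping to summarize a stream of pieces in $O(\varepsilon^{-1}\log\varepsilon^{-1}\log OPT)$ words. Their lower bound, for comparison-based algorithms, leaves the factor $\log\varepsilon^{-1}$ open.

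We prove the following, where $S=SIZE(I)$.

(1) For $m\ge4$ and $R\ge1024$ there are instances $I$ for which every $J$ with $m$ sizes has error $\Omega(\frac Sm\log\min(m,R))$, in both $LIN$ and $OPT$, in some context with $SIZE(I\cup K)\le RS$.

(2) If sizes are multiples of $1/W$, with $W\ge m^8$, the same bound holds for every deterministic summary of $\frac m3\log W$ bits.

(3) If $J$ has $m\ge 4$ sizes and is obtained by rounding up, the error can be $\Omega(\frac Sm\log m)$ even in the empty context.

(4) For every $I$ and $m\ge2$ one can construct, in $O(n\log n+m)$ arithmetic operations, an instance $J$ with $O(m)$ sizes such that, for all $R\ge1$ and all $K$ with $SIZE(I\cup K)\le RS$,
$$|LIN(I\cup K)-LIN(J\cup K)|=O\Big(\frac Sm\log\big(2\min(m,R)\big)\Big).$$

Most of the work is in (4). It rests on a structure theorem: the optimal dual prices of small pieces are close to linear in total variation, apart from a correction that affects few pieces in each bin.

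The new grouping preserves the number of bins needed, but a packing of $J$ does not become a packing of $I$ by substitution. We therefore claim no improvement on the additive bound of [6]. Nor do we give a one-pass implementation.

## 3. Fractional Bin Packing and Prices

A *configuration* is a multiset of sizes with sum at most 1. $LIN(P)$ is the least total weight of a nonnegative combination of configurations that covers each size as often as it occurs in $P$. This makes sense for real multiplicities, which we allow in this section. Using configurations with a single size, we see that
$$SIZE(P)\le LIN(P)\le 2\,SIZE(P).$$

For a function $f$, let $f(P)$ be the sum of $f$ over the pieces of $P$. Let $\operatorname{Var} f$ be the total variation of $f$, which is its total rise plus its total fall.

A *price function* is a nondecreasing $f:[0,1]\to[0,1]$ such that $\sum f(z_i)\le1$ whenever $\sum z_i\le1$. These are the monotone dual feasible functions; see [3]. They satisfy $f(P)\le LIN(P)$, $f(0)=0$ and $f(z)\le1/\lfloor1/z\rfloor\le2z$.

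A configuration is *tight* if its price is 1. A price function is *standard* if it is a right-continuous step function with finitely many steps and is superadditive, meaning that $f(x+z)\ge f(x)+f(z)$.

**Lemma 1** For every $P$ there is a standard $f$ with $f(P)=LIN(P)$. There is also an optimal fractional packing that covers $P$ exactly and uses only configurations tight for $f$.

**Proof** Take an optimal dual solution. Let $f(z)$ be the largest dual value of a multiset of sizes from $P$ with sum at most $z$. Then $f$ is a standard price function dominating the dual solution, so $f(P)=LIN(P)$. Delete surplus pieces from an optimal fractional packing. Its total price then equals its total weight, so every configuration in it is tight. ∎

For standard $f$ put $\rho(z)=\max_{0<u\le z}f(u)/u$. This function is nondecreasing, is at most 2, and vanishes near 0. Filling a space $v$ with copies of the maximizing $u$ gives
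$$f(v)\ge\rho(z)(v-z).\tag{3.1}$$

**Lemma 2** Let $f$ be standard, let $C$ be tight and let $0<z\le1$. The numbers $\rho(z)x-f(x)$, taken over the pieces $x\le z$ of $C$, are nonnegative and sum to at most $2z$.

**Proof** Let these pieces have total size $v$. Replacing them by one piece of size $v$ cannot raise the price of $C$. Hence their price is at least $f(v)\ge\rho(z)v-2z$. ∎

**Lemma 3** Let $P_\theta$ have multiplicities $\theta P+(1-\theta)P'+K$, and let $f_\theta$ be given by Lemma 1 for $P_\theta$. Then
$$LIN(P'\cup K)-LIN(P\cup K)=\int_0^1\big(f_\theta(P')-f_\theta(P)\big)\,d\theta .$$

**Proof** The function $h(\theta)=LIN(P_\theta)$ is a maximum of finitely many affine functions. The affine function $t\mapsto f_\theta(P_t)$ lies below $h$ and touches it at $\theta$. So $h'(\theta)=f_\theta(P)-f_\theta(P')$ for all but finitely many $\theta$. ∎

The upper bound depends on the next theorem, which is proved in Section 6.

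**Theorem 1** Let $f$ be standard, let $0<y\le\frac12$, let $X$ be a finite subset of $(y,2y]$, and let $k\ge2$ be an integer. On $[0,2y]$ we can write
$$f(z)=\lambda z+\psi(z)-e(z),$$
where $\lambda$ is a constant and

(a) $\operatorname{Var}\psi=O(y/\sqrt k)$;

(b) $e\ge0$, $e(0)=0$, and $e(z)-3z$ is nonincreasing;

(c) every tight configuration contains at most $40k^3$ pieces $x\in X$ with $e(x)>0$.

## 4. Lower Bounds for Grouping

Throughout this section $m\ge4$ is an integer, $R\ge1024$, and
$$L=\lfloor\tfrac12\log\min(m,R)\rfloor,\qquad M=\lceil2m/L\rceil,\qquad a=2^{-L-2}.$$
Note that $2^{L+1}\le M\le3m/L$ and $2^{L+5}\le R$.

### Test Instances

Divide $(a,\frac14]$ into the $L$ bands $(y,2y]$, $y=a,2a,\dots,\frac18$. Divide each band into $M$ equal cells, open on the left. There are $p=ML\ge2m$ cells, each of width at most $a/4$.

Fix any positive integer $B$. A *test instance* has one size in each cell, with multiplicity $B/y$ if the cell lies in $(y,2y]$. The idea of giving comparable volume to logarithmically many bands also appears in [2]. The total size of a test instance lies in $(pB,2pB]$. In every cell,
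$$\text{multiplicity}\times\text{width}=B/M.\tag{4.1}$$

### Test Functions

Let $t$ be a nondecreasing map that sends each point of $(a,\frac14]$ to an endpoint of its cell. Put $t(z)=z$ on $(\frac14,\frac12)$. The corresponding *test function* is
$$f(z)=\begin{cases}0,&z\le a,\\ t(z)-a,&a<z<\frac12,\\ \frac12,&z=\frac12,\\ 1-f(1-z),&z>\frac12.\end{cases}$$

**Lemma 4** Every test function is a price function.

**Proof** Clearly $f$ is nondecreasing. We claim that $f(x)+f(z)\le f(x+z)$ when $x+z<\frac12$. If $x\le a$ or $z\le a$, this follows from monotonicity. Otherwise, since $t$ moves no point by more than $a/4$,
$$f(x)+f(z)\le x+z-\tfrac32a\le f(x+z).$$
If a configuration has a piece $z>\frac12$, the other pieces therefore have price at most $f(1-z)=1-f(z)$. If it has no such piece, we use $f(z)\le z$ on $[0,\frac12]$. ∎

**Lemma 5** For every instance $P$ there is an instance $P^c$ with $SIZE(P^c)\le\frac2aSIZE(P)+1$ such that, for every $P'$ and every test function $f$,
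$$LIN(P'\cup P^c)-OPT(P\cup P^c)\ge f(P')-f(P).$$

**Proof** For each piece $z$ of $P$ with $a<z<1$, put a piece $1-z$ in $P^c$. Pack the pieces of size at most $a$ into containers of capacity $a$, all but one of them at least half full. For each container put a piece $1-a$ in $P^c$. Then $P^c$ has at most $\frac2aSIZE(P)+1$ pieces.

The evident packing of $P\cup P^c$ uses only bins of price 1, so $OPT(P\cup P^c)\le f(P)+f(P^c)$. By Lemma 4, $LIN(P'\cup P^c)\ge f(P')+f(P^c)$. ∎

Since $LIN\le OPT$, Lemma 5 separates both the fractional and the integer optima. In the next two theorems $V$ denotes either $LIN$ or $OPT$.

### The Bounds

**Theorem 2** There are instances $I$, of arbitrarily large total size $S$, with the following property. For every $J$ with $m(J)\le m$ there is a context $K$ such that $SIZE(I\cup K)\le RS$ and
$$|V(I\cup K)-V(J\cup K)|\ge\frac{SL}{24m}.$$

**Proof** Let $I$ be the test instance whose sizes are the centers of the cells. Its pieces are at most $\frac14$, so $OPT(I)\le\frac43S+1\le2S$. If $SIZE(J)>3S$, the empty context gives an error of at least $S$. Assume therefore that $SIZE(J)\le3S$.

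Call a cell *free* if it contains neither $z$ nor $1-z$ for any size $z$ of $J$. At least $p-m\ge p/2$ cells are free. Let $f^-$ be the test function that sends every cell to its left end. Let $f^+$ send the free cells to their right ends and the others to their left ends.

Then $f^+(J)=f^-(J)$, while (4.1) gives $f^+(I)-f^-(I)\ge BL/2$. Hence
$$f^+(I)-f^+(J)\ge BL/4\qquad\text{or}\qquad f^-(J)-f^-(I)\ge BL/4 .$$
Take $K=J^c$ in the first case and $K=I^c$ in the second. By Lemma 5 the error is at least
$$BL/4\ge S/(8M)\ge SL/(24m).$$
Finally, $SIZE(I\cup K)\le S+6S/a+1\le2^{L+5}S\le RS$. ∎

All pieces of $I$ exceed $a$, and $L=\Theta(\log\frac1a)$. So on these instances the loss of geometric grouping is optimal up to a constant factor.

Next we allow any description of $I$ in place of $J$.

**Theorem 3** Let $W\ge m^8$ be an integer. Suppose that each instance $I$ whose sizes are multiples of $1/W$ is assigned a summary of at most $\frac m3\log W$ bits. Suppose that $V(I\cup K)$ is estimated by a function of this summary and $K$. Then there are $I$ and $K$, with $S=SIZE(I)$ arbitrarily large and $SIZE(I\cup K)\le RS$, for which the error is at least $SL/(48m)$.

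**Proof** Every cell has width at least $a/M\ge1/(12m^{3/2})$. We can therefore select $U=\lceil\sqrt W\rceil\ge256$ multiples of $1/W$ in each cell, which gives $U^p$ test instances. At most $2^pU^{p/2}\le U^{5p/8}$ of them differ from a given one in $p/2$ or fewer cells. The number of summaries is less than
$$2W^{m/3}<W^{3m/8}\le U^{3p/8}.$$
So two test instances $P,P'$ have the same summary and differ in more than $p/2$ cells.

We may assume that $P'$ has the larger size in at least $p/4$ cells. In those cells, let $t$ send the size of $P$ to the left end and that of $P'$ to the right end. Let $t$ send all other cells to their left ends. By (4.1), $f(P')-f(P)\ge BL/4$.

With $K=P^c$, the common estimate is in error by at least $BL/8\ge SL/(48m)$ for one of $I=P$ and $I=P'$. Since $SIZE(P)\le2S$, the bound on $SIZE(I\cup K)$ follows as before. ∎

**Theorem 4** There are instances $I'$, of arbitrarily large total size, such that every $J$ with $m(J)\le m$ obtained by increasing sizes in $I'$ satisfies
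$$LIN(J)\ge\Big(1+\frac{\lfloor\frac12\log m\rfloor}{24m}\Big)OPT(I').$$

**Proof** Take $R\ge m$, and multiply the sizes in the instance of Theorem 2 by $\frac23$. Two centers placed symmetrically in the band $(y,2y]$ now sum to $2y$, and $1/(2y)$ such pairs fill a bin. Hence $OPT(I')=SIZE(I')\le\frac43pB$.

At least $p/2$ of the scaled cells contain no size of $J$. Each piece in such a cell grows by at least a third of the cell's original width. By (4.1),
$$SIZE(J)-SIZE(I')\ge BL/6\ge SIZE(I')\,L/(24m).\qquad∎$$

## 5. The Algorithm

The algorithm cuts the sorted list of pieces into groups and replaces each size by the mean of its group. Theorem 1 suggests where to cut. Averaging does not affect the linear part of a price function, and $\psi$ is small. The correction $e$ can become large only over a long stretch of sizes that contains few pieces. We therefore use smaller groups in and just after such stretches. The marking rule in Step 3 finds these places without knowing $f$.

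The input is an instance $I$ of total size $S$ and an integer $m\ge2$. Let $y_0$ be the largest power of 2 not exceeding $m^{-3}$. Pieces of size at most $y_0$ are *tiny*. The others lie in the bands $(y,2y]$, $y=\frac12,\frac14,\dots,y_0$.

**ALGORITHM 1**

1. Sort the pieces in nondecreasing order of size.
2. Scan the list. Cut before a piece whenever adding it to the current nonempty run would make the total size of the run exceed $S/m$.
3. For each band $(y,2y]$ set
$$q=\lceil my^{1/4}\rceil,\qquad\omega=y/q,\qquad c=\Big\lceil\frac{S}{q\sqrt y}\Big\rceil .$$
Divide the band into the cells $Q_i=((i-1)\omega,i\omega]$, $q<i\le2q$. Scan its pieces in order, and *mark* a piece in $Q_i$ if fewer than $ci$ pieces of this band have been marked so far. Cut at the ends of each cell, between marked and unmarked pieces, and after every $c$-th marked piece.
4. Call the runs between consecutive cuts *groups*. Form $J$ by replacing each size by the mean of its group.

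**Theorem 5** ALGORITHM 1 uses $O(n(I)\log n(I)+m)$ arithmetic operations, and $m(J)=O(m)$. For every $R\ge1$ and every $K$ with $SIZE(I\cup K)\le RS$,
$$|LIN(I\cup K)-LIN(J\cup K)|=O\Big(\frac Sm\log\big(2\min(m,R)\big)\Big).$$

### Analysis of ALGORITHM 1

Any two consecutive runs of Step 2 have total size greater than $S/m$, so that step makes at most $2m$ cuts. In a band, at most $2qc$ pieces are marked, and within each cell the marked pieces come first. So Step 3 makes at most $5q$ cuts in the band. The values of $q$ sum to $O(m)$. This proves the bound on $m(J)$, and the operation count is immediate.

The *range* $[\alpha_G,\beta_G]$ of a group $G$ extends from its smallest to its largest size in $I$. It contains the sizes of $G$ in both $I$ and $J$. Distinct ranges have at most an endpoint in common.

Only groups with two or more pieces are changed, and we call these *proper*. A proper group has total size at most $S/m$. In the band $(y,2y]$ it therefore has at most $w=S/(my)$ pieces. For any function $g$, the sums of $g$ over $G$ in $I$ and in $J$ differ by at most
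$$|G|\cdot\operatorname{Var}_{[\alpha_G,\beta_G]}g.\tag{5.1}$$

We begin with a bound that holds in every context.

**Lemma 6** For every standard $f$, $\ |f(I)-f(J)|=O(\frac Sm\log m)$.

**Proof** Put $g(z)=f(z)/z$, so that $0\le g\le2$. For $z<z'$, superadditivity and (3.1) give
$$f(z')\ge f(z)+\rho(z/m)(z'-z-z/m).$$
Dividing by $z'$, we obtain
$$g(z)-g(z')\le\big(\rho(z)-\rho(z/m)\big)\Big(1-\frac z{z'}\Big)+\frac2m\le2\int_z^{z'}\Big(\rho(u)-\rho\big(\tfrac u{2m}\big)\Big)\frac{du}u+\frac2m .$$
For the last step, restrict the integral to $u\le\min(z',2z)$ and use $\ln\min(z'/z,2)\ge\frac12(1-z/z')$.

The same integral over all of $(0,1]$ equals $\int_{1/(2m)}^1\rho(u)\,du/u\le2\ln(2m)$. Thus, along any increasing sequence of $O(m)$ points, the total fall of $g$ is $O(\log m)$. The total rise exceeds the total fall by at most 2.

From each proper group select, among its sizes in $I$ and $J$, the two at which $g$ is largest and smallest. It follows that the oscillations of $g$ on the proper groups sum to $O(\log m)$. The price of a group is its total size times a weighted mean of $g$. That total size is the same in $I$ and $J$, and is at most $S/m$. ∎

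Now fix $K$ and $R$. Let $P,P'$ be $I,J$ in either order, let $0<\theta<1$, and let $f=f_\theta$ as in Lemma 3. Note that $LIN(P_\theta)\le2RS$. Write $P_y$ and $P'_y$ for the pieces of $P$ and $P'$ in the band $(y,2y]$.

**Lemma 7** With $\tau=R\sqrt y/\theta$,
$$f(P'_y)-f(P_y)\le O\Big(\frac Sm\min(1,\tau^{1/8})\Big).$$

**Proof** By (5.1) the difference is at most $wf(2y)\le4S/m$. So assume $\tau\le1$. Apply Theorem 1 with $k=\lceil2\tau^{-1/4}\rceil$ and with $X$ the set of sizes in $P_y$.

Let $E$ be the number of pieces of $P_y$ at which $e>0$. These pieces have weight $\theta$ in $P_\theta$. Lemma 1 and Theorem 1(c) therefore give $\theta E\le40k^3\cdot2RS$. Hence
$$E\sqrt y\le80k^3\tau S=O(\tau^{1/4}S).\tag{5.2}$$

Write $e=e_1+e_2$, where $e_1=\min(e,3\omega)$. The linear term of $f$ cancels, because $P_y$ and $P'_y$ have equal total size. The remaining contributions to $f(P'_y)-f(P_y)$ are bounded as follows.

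(i) *The function $\psi$.* By (5.1) it contributes at most $w\operatorname{Var}\psi=O(\frac Sm\tau^{1/8})$.

(ii) *The function $e_1$.* We have $e_1(P_y)-e_1(P'_y)\le3\omega E\le3E\sqrt y/m$.

(iii) *The function $e_2$ on marked groups.* The function $e_2$ inherits property (b), so its variation on $[0,2y]$ is at most $12y$. A marked group has at most $c$ pieces. If some marked group is proper, then $c\ge2$, and so $c\le2S/(q\sqrt y)$. The contribution is thus at most
$$\frac{24S\sqrt y}{q}\le\frac{24S}{m}\,y^{1/4}\le\frac{24S}{m}\,\tau^{1/2}.$$

(iv) *The function $e_2$ on unmarked groups.* We claim that the variation of $e_2$ over the ranges of these groups totals at most $6\omega E/c$.

Let $Z$ consist of 0 and the sizes in $P_y$ at which $e=0$. Let $x<x'$ be consecutive points of $Z\cup\{2y\}$, so that $e(x)=0$. Only groups with $\alpha_G<x'$ and $\beta_G>x$ contribute variation inside $[x,x']$. If there is such an unmarked group, let $G$ be the last one. Let $Q_j$ be its cell, and put $i=\lceil x/\omega\rceil\le j$.

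By (b), $e_2$ vanishes between $x$ and $x+\omega$, and $x+\omega\ge i\omega$. So its variation on $[x,j\omega]$ is at most $6(j-i)\omega$.

When $G$ was scanned, $cj$ pieces had been marked, and at most $ci$ of them had size at most $i\omega$. At least $c(j-i)$ pieces therefore belong to earlier groups in the cells $Q_{i+1},\dots,Q_j$. In both $I$ and $J$ their sizes lie in $(i\omega,\alpha_G]\subseteq(x,x')$. By the choice of $x$ and $x'$, all these pieces are counted in $E$.

Summing over the intervals $(x,x')$ proves the claim. The contribution is therefore at most $6w\omega E/c\le6E\sqrt y/m$.

The lemma follows from (i)–(iv) and (5.2). ∎

**Proof of Theorem 5** If $R>m$, use Lemmas 3 and 6. Suppose that $R\le m$.

At most $2\log(R/\theta)$ bands have $\tau>1$. Over the other bands, $\tau^{1/8}$ decreases geometrically. By Lemma 7, the bands together contribute at most $O(\frac Sm(1+\log\frac R\theta))$ to $f(P')-f(P)$.

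The tiny pieces of $P$ and $P'$ have equal total size. Their contribution is therefore at most the sum of $\rho(y_0)x-f(x)$ over the tiny pieces $x$ of $P$. This sum is at most $2S$. By Lemmas 1 and 2 it is also at most $4y_0RS/\theta$. Since $y_0R\le m^{-2}$, the geometric mean of these two bounds is at most $3S/(m\sqrt\theta)$.

Both $\log(1/\theta)$ and $1/\sqrt\theta$ are integrable on $(0,1)$. Lemma 3 now gives
$$LIN(P'\cup K)-LIN(P\cup K)\le O\Big(\frac Sm\log 2R\Big).$$
This holds for both orders of $I$ and $J$. ∎

**Corollary 1** For every $I$ and $0<\varepsilon<1$ there is an instance $J$ with $O(1/\varepsilon)$ sizes such that, for every $K$,
$$|LIN(I\cup K)-LIN(J\cup K)|\le\varepsilon\,LIN(I\cup K),$$
$$|OPT(I\cup K)-OPT(J\cup K)|\le\varepsilon\,OPT(I\cup K)+O\big(\log(2+OPT(I\cup K))\big).$$
In the worst case either guarantee requires $\Omega(1/\varepsilon)$ sizes. If $J$ must be obtained by rounding up, either requires $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ sizes.

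**Proof** Apply Theorem 5 with $m$ a large multiple of $1/\varepsilon$ and $R=SIZE(I\cup K)/S$. The first inequality follows because $S\log2R\le2RS\le2LIN(I\cup K)$. The second then follows from the theorem of Hoberg and Rothvoss [6] that $OPT(P)\le LIN(P)+O(\log(2+LIN(P)))$ for every instance $P$. The lower bounds come from Theorem 2 with $R=1024$ and from Theorem 4, letting the total size grow. ∎

When the sizes are multiples of $1/W$, the instance $J$ is specified by the number of pieces and the total size of each group. This takes $O(m\log(n(I)W))$ bits. So for $n(I)$ polynomial in $W$, the bit bound of Theorem 3 is also tight up to constant factors.

## 6. The Structure of Prices

We now prove Theorem 1. The idea is that many pieces of a tight configuration cannot all gain much price by growing slightly, since a few other pieces could shrink to make room for them. The shrinking must be by exactly the right amount, because any wasted space could cancel the gain.

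Throughout this section $\rho$ denotes the number $\rho(2y)$. On $[0,2y]$ define
$$d(z)=\rho z-f(z)\ge0,\qquad\lambda=\rho+\frac1k\le3,\qquad\varphi(z)=f(z)-\lambda z=-d(z)-\frac zk .$$
The function $\varphi$ has slope $-\lambda$ between finitely many upward jumps, and it is upper semicontinuous. We write $|A|$ for the Lebesgue measure of a set $A$.

### A Sumset Lemma

The following is the density argument of Schnirelmann [11], carried out on an interval.

**Lemma 8** Let $H_1,\dots,H_{2k}$ be closed subsets of $[0,u]$ containing 0. Suppose that $|H_j\cap[0,v]|\ge v/k$ for all $j$ and all $0\le v\le u$. Then $u\in H_1+\dots+H_{2k}$.

**Proof** We may assume $u>0$. If $F$ is closed and contains 0, then $[0,u]\setminus F$ is a union of intervals whose left ends lie in $F$. The set $F+H_j$ contains $F$ and at least a fraction $1/k$ of each of these intervals.

So $F=H_1+\dots+H_k$ misses a part of $[0,u]$ of measure at most $(1-1/k)^ku<u/2$. The same holds for $F'=H_{k+1}+\dots+H_{2k}$. Hence $F$ meets $u-F'$. ∎

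### Regular Sizes

For $x\in(y,2y]$ let
$$A_x=\{D\in[0,y]:\varphi(x-D)\ge\varphi(x)\}.$$
This closed set consists of the amounts $D$ by which $x$ can shrink while losing at most $\lambda D$ in price.

As in Riesz's rising sun lemma, let $r(x)$ be a point $r\in[0,y]$ that minimizes $|A_x\cap[0,r]|-r/k$. Then
$$|A_x\cap[0,r(x)]|\le r(x)/k,\tag{6.1}$$
$$|A_x\cap[r(x),r(x)+v]|\ge v/k\qquad(0\le v\le y-r(x)).\tag{6.2}$$
If $r(x)<y$, then (6.2) and closedness give $r(x)\in A_x$.

An *upgrade* of $x$ is a point $z\in(x,2y]$ with $\varphi(z)>\varphi(x)$. Call $x$ *regular* if

(R1) $d(x)\le y/(8k^3)$, and

(R2) every upgrade $z$ of $x$ has $f(z)-f(x)\le\lambda r(x)/k$.

An upgrade satisfies $f(z)-f(x)>\lambda(z-x)$. So every upgrade $z$ of a regular $x$ has
$$z-x<r(x)/k.\tag{6.3}$$

**Lemma 9** A tight configuration has at most $40k^3$ pieces in $(y,2y]$ that are not regular.

**Proof** By Lemma 2, at most $32k^3$ pieces fail (R1). Since $2k+8k^2\le8k^3$, it suffices to rule out $2k+8k^2$ pieces that satisfy (R1) and fail (R2).

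Given such pieces, call $2k$ with the smallest values of $r$ *donors*. Let $r_0$ be the largest value of $r$ among the donors. For each of the other $8k^2$ pieces $x_i$, choose an upgrade $x_i+\delta_i$ that violates (R2). From
$$0<\varphi(x_i+\delta_i)-\varphi(x_i)\le d(x_i)-\delta_i/k$$
and (R1) we get $\delta_i<y/(8k^2)$. So the upgrades need extra space $\delta=\sum\delta_i<y$.

Each upgrade gains more than $\lambda\delta_i$ in price, and also more than $\lambda r_0/k$. Their total gain therefore exceeds
$$\lambda\max(\delta,\,8kr_0).\tag{6.4}$$

*Case 1: $8kr_0\ge2y$.* Delete one donor. This frees more than $y$ in space and loses at most $2\lambda y$ in price.

*Case 2: $8kr_0<2y$.* Put $D=\max(\delta,2kr_0)<y$. Let $u\ge0$ be $D$ minus the sum of $r(x)$ over the donors $x$. By (6.2), Lemma 8 applies to the $2k$ sets
$$\{v\in[0,u]:r(x)+v\in A_x\}.$$
So each donor $x$ can shrink by an amount in $A_x$, with these amounts summing to exactly $D$. This frees space $D\ge\delta$ and loses at most $\lambda D$ in price.

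In either case all the upgrades fit, and the loss is at most (6.4). We obtain a configuration of price greater than 1, which is impossible. ∎

### Variation Along Regular Sizes

**Lemma 10** Let $x_1<z_1\le x_2<z_2\le\dots\le2y$ be a finite sequence in which each $x_i$ is regular and $z_i$ is an upgrade of $x_i$. Then
$$\sum_i\big(\varphi(z_i)-\varphi(x_i)\big)\le\frac{12\lambda y(\log k+2)}k .$$

**Proof** We use a covering argument of Vitali type. By (6.3), each $r(x_i)$ is positive. Classify the $x_i$ by the interval $(2^{-j-1},2^{-j}]$ that contains $r(x_i)$. Repeat the following round until no points remain.

> In the remaining class with the largest values of $r$, choose the rightmost point $x$, and put $r=r(x)$. Call $[x-r,x]$ the *window* of the round. Remove every remaining $x_i$ in $[x-r,\,x+r/k]$.

All points present at the start of a round have $r(x_i)\le2r$. We show that the points removed in the round contribute at most $6\lambda r/k$ to the sum.

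First consider those with $x_i\ge x-2r/k$. Let $x_*$ be the first of them, and let $z^*$ be the last of their upgrades $z_i$. By (6.3), $z^*-x_*\le5r/k$. Since $f$ is nondecreasing, these points contribute at most $f(z^*)-f(x_*)$. If $z^*$ is an upgrade of $x_*$, this is at most $2\lambda r/k$ by (R2). Otherwise it is at most $\lambda(z^*-x_*)\le5\lambda r/k$.

Next consider those with $x-r\le x_i<x-2r/k$. By (6.3), $z_i<x$, and $x$ is not an upgrade of $x_i$. Hence $\varphi(x_i)\ge\varphi(x)$. Their contribution is therefore at most the total rise on the window of
$$\xi(z)=\max\big(\varphi(z)-\varphi(x),\,0\big).$$
Since $\xi(x)=0$, this rise is at most the total fall of $\xi$. The fall equals $\lambda$ times the measure of the part of the window where $\varphi>\varphi(x)$. By (6.1) it is at most $\lambda r/k$.

It remains to bound the total length of the windows. Two windows of the same class are disjoint, because the later chosen point lies to the left of the earlier window.

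Suppose that a point $v$ lies in several windows, and let $[x-r,x]$ be the first of them. Let $[x'-r',x']$ be a later one. Then $x'\ge v\ge x-r$, and $x'$ was not removed in the round of $x$. Hence $x'>x+r/k$, and so $r'\ge x'-v>r/k$. The class of $r'$ is no higher than that of $r$, which leaves at most $\log k+2$ possible classes.

Thus no point lies in more than $\log k+2$ windows. All windows lie in $[0,2y]$, so their total length is at most $2y(\log k+2)$. ∎

### The Decomposition

**Proof of Theorem 1** Let $T$ consist of 0 and the regular points of $X$. For $z\in[0,2y]$, let $x(z)$ be the largest point of $T$ not exceeding $z$. Define
$$\psi(z)=\max_{x(z)\le v\le z}\varphi(v),\qquad e(z)=\psi(z)-\varphi(z).$$
Then $f(z)=\lambda z+\psi(z)-e(z)$. Also $e\ge0$, and $e$ vanishes on $T$. So (c) follows from Lemma 9.

To prove (b), let $z<z'$, and let $\psi(z')=\varphi(v)$ with $x(z')\le v\le z'$. If $v\ge z$, then
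$$e(z')=\varphi(v)-\varphi(z')\le\lambda(z'-z).$$
If $v<z$, then $x(z)=x(z')$ and $\varphi(v)\le\psi(z)$, so
$$e(z')\le\psi(z)-\varphi(z')\le e(z)+\lambda(z'-z).$$
Since $\lambda\le3$, this gives (b).

To prove (a), let $x<x'$ be consecutive points of $T\cup\{2y\}$. The total rise of $\psi$ on $[x,x']$ is $\max_{[x,x']}\varphi-\varphi(x)$. This is zero when $x=0$, because $\varphi\le0=\varphi(0)$. By Lemma 10, the other rises sum to $O(y\log k/k)$.

By (R1), $\varphi\ge-3y/k$ on $T$, and hence $\psi\ge-3y/k$ everywhere. As $\psi(0)=0$, the total fall of $\psi$ exceeds its total rise by at most $3y/k$. Therefore
$$\operatorname{Var}\psi=O(y\log k/k)=O(y/\sqrt k).\qquad∎$$
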